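# Decentralized Multi-Level Compositional Optimization under First-Moment Smoothness: Optimal Exponents and an Unattainable $\epsilon^{-3}$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction solves stochastic multi-level compositional problems with $O(\epsilon^{-3})$ samples when the sampled Jacobians are Lipschitz in mean square. Gao (2024) states this rate for the decentralized problem while assuming Lipschitz continuity only in the first moment. We study what this weaker condition allows. If the Jacobians have $p\ge2$ bounded moments and are Lipschitz in the $q$-th moment, $1\le q<2$, the optimal exponent of $1/\epsilon$ is $\max\{3,\,2+\frac{p}{q(p-1)}\}$ at every depth. It is therefore $4$ under Gao's assumptions as printed, and it is $3$ exactly when $1/p+1/q\le1$. Our main lower bound concerns bounded Jacobians. There, $O(\epsilon^{-3})$ evaluations suffice for every $q>1$, but at $q=1$ every randomized algorithm needs $\Omega(\epsilon^{-3}\log\log(1/\epsilon))$, and $O(\epsilon^{-3}\log^2(1/\epsilon))$ suffice. On the same class, algorithms that reuse a sample only at distance $O(\epsilon)$ have complexity $\Theta(\epsilon^{-7/2})$.

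## 1 Introduction

Multi-step meta-learning and the stochastic training of graph neural networks lead to objectives in which several expectations are nested. When the data are spread over $N$ devices, the problem takes the form

$$\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{n=1}^N f_n^{(K)}\circ\cdots\circ f_n^{(1)}(x),\qquad f_n^{(k)}=\mathbb E_\xi\big[f_n^{(k)}(\cdot\,;\xi)\big].\tag{1}$$

The goal is a point $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. Gao (2024) proposed two decentralized algorithms for Eq. (1), with rates $O(\epsilon^{-4})$ and $O(\epsilon^{-3})$ whose exponents do not depend on $K$.

The smoothness assumption of that paper is

$$\mathbb E\|\nabla f^{(k)}(y_1;\xi)-\nabla f^{(k)}(y_2;\xi)\|\le L_k\|y_1-y_2\|.\tag{2}$$

Unlike the usual condition, it has no square inside the expectation. The omission may be unintended, but Eq. (2) describes an important class, namely losses whose sharp corners are averaged out by the data. For instance, consider $f(x;\xi)=\ell(\langle a,x\rangle-b)$, where $\|a\|\le1$ and $b$ has conditional density at most $1$. For every convex differentiable $\ell$ with $|\ell'|\le1$, Eq. (2) holds with constant $2$. The mean-square constant, in contrast, can diverge as $\ell$ approaches the hinge or quantile loss.

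Existing theory leaves this class unresolved. On the one hand, the multi-level $O(\epsilon^{-3})$ analyses use second moments of Jacobian differences. On the other hand, the single-level theory of weaker smoothness (Fradin et al., 2025) treats gradients with at most two moments, and gives only $O(\epsilon^{-4})$ for the example above. This leads us to ask *how much of the benefit of variance reduction survives under Eq. (2), and which algorithms can obtain it.*

Our contributions are as follows. 1) We determine the optimal exponent when the Jacobians have $p\ge2$ moments and are Lipschitz in the $q$-th moment. A dyadic estimator attains it for every $K$. 2) We prove that $O(\epsilon^{-3})$ is impossible under Eq. (2), even for bounded Jacobians, where the optimal exponent is $3$. The proof uses a new hard instance in which one noise process hides information at logarithmically many scales. 3) We prove a tight $\epsilon^{-7/2}$ bound for algorithms that compare samples only at nearby points. For fixed $N$, the results under Eq. (2) read:

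| Sampled Jacobians | Algorithms | Optimal number of evaluations |
|---|---|---|
| two moments, as in Gao (2024) | all | $\Theta(\epsilon^{-4})$ |
| $p$ moments, $2<p<\infty$ | all | $\Theta(\epsilon^{-3-1/(p-1)})$ |
| bounded | all | $\Omega(\epsilon^{-3}\log\log\frac1\epsilon)$ and $O(\epsilon^{-3}\log^2\frac1\epsilon)$ |
| bounded | reuse at distance $O(\epsilon)$ | $\Theta(\epsilon^{-7/2})$ |

## 2 Related Work

### 2.1 Stochastic Multi-Level Compositional Optimization

Yang et al. (2019) obtained rates whose exponent grows with $K$. Chen et al. (2021) reached $O(\epsilon^{-4})$ by correcting the inner-level estimates, and Jiang et al. (2026) obtained this rate without any smoothness of the samples. Under uniform or mean-square smoothness, Zhang and Xiao (2021) and Jiang et al. (2022) reached $O(\epsilon^{-3})$, using SPIDER (Fang et al., 2018) and STORM (Cutkosky and Orabona, 2019). Gao (2024) studied the decentralized problem and applied variance reduction to the product of the Jacobians rather than to each factor. We adopt that idea.

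### 2.2 Lower Bounds for Stochastic Nonconvex Optimization

Arjevani et al. (2023) proved the bounds $\Omega(\epsilon^{-4})$ under bounded variance and $\Omega(\epsilon^{-3})$ under mean-square smoothness. They hide each step of a chain function (Carmon et al., 2020) in a rare sample.

The closest work to ours is Fradin et al. (2025); see also Sadiev (2026). For $K=1$, $p\in(1,2]$ and $q\in[1,2]$, they obtain the exponent $2+\frac p{q(p-1)}$. Thus the exponent at $p=2$ is theirs, and our lower bound of this form uses the same rare-sample mechanism. What we add is the matching algorithm for $p>2$, the threshold $1/p+1/q=1$, and Theorems 3 and 4.

Our proofs also use random rotations (Woodworth and Srebro, 2016), an oracle that tosses a biased coin for one coordinate (Agarwal et al., 2012), and a change of measure familiar from bandit problems (Kaufmann et al., 2016).

### 2.3 Nested Variance Reduction

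Zhou et al. (2020) introduced nested reference points. Binary-tree gradient estimators appear in private optimization (Asi et al., 2021; Arora et al., 2023), and our estimator has the same structure. Under mean-square smoothness, nesting cannot improve the exponent of SPIDER. Under Eq. (2), we show that it improves the exponent from $7/2$ to $3$.

## 3 Decentralized Multi-Level Optimization with a Dyadic Estimator

We use the following assumption on the network.

**Assumption 1.** The communication graph is connected.

A network average can then be computed exactly along a spanning tree, in a number of rounds proportional to the graph's diameter. All devices therefore hold the same iterate.

**Challenges.** Under Eq. (2), a bounded gradient may jump by $\Theta(1)$ with probability $\Theta(h)$ over a distance $h$. Its increment then has variance of order $h$ rather than $h^2$, so cutting a path into short steps no longer reduces the accumulated variance. **Can differences taken over longer distances restore the $\epsilon^{-3}$ rate?**

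Algorithm 1 takes differences at all dyadic distances. For $\mathbf u=(u^{(0)},\dots,u^{(K-1)})$, let

$$\psi_n(\mathbf u;\xi)=\nabla f_n^{(1)}(u^{(0)};\xi^{(1)})\cdots\nabla f_n^{(K)}(u^{(K-1)};\xi^{(K)}),$$

with independent samples at the $K$ levels. Put $E=\lceil\log_2(1/\epsilon)\rceil$ and $h_\ell=2^\ell\epsilon$ for $0\le\ell<E$.

> **Algorithm 1.** Input: $x_0=0$, $T=2\lceil\epsilon^{-2}\rceil$, sizes $S_\ell$, threshold $h_*$. Every batch is fresh. For $t=0,\dots,T-1$:
>
> 1. Device $n$ sets $u_{n,t}^{(0)}=x_t$ and, for $k=1,\dots,K-1$,
> $$u^{(k)}_{n,t}=(1-\epsilon)\big(u^{(k)}_{n,t-1}-\hat f(u^{(k-1)}_{n,t-1})\big)+\hat f(u^{(k-1)}_{n,t}),$$
> where $\hat f$ averages $\lceil1/\epsilon\rceil$ samples of $f_n^{(k)}$. At $t=0$ it keeps only the last term, with $\lceil\epsilon^{-2}\rceil$ samples.
> 2. If $2^E$ divides $t$, let $m_t$ be the network average of $\psi_n(\mathbf u_{n,t};\xi)$ over $\lceil\epsilon^{-2}/N\rceil$ samples per device.
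> 3. Otherwise, let $2^\ell$ be the largest power of two dividing $t$, and let $t'=t-2^\ell$. Each device draws $\lceil S_\ell/N\rceil$ copies of $\psi_n(\mathbf u_{n,t};\xi)-\psi_n(\mathbf u_{n,t'};\xi)$. If $h_\ell<h_*$, it clips each copy to norm $\delta_nS_\ell^{1/q}$, where $\delta_n=\sum_k\|u^{(k)}_{n,t}-u^{(k)}_{n,t'}\|$. Let $m_t$ be $m_{t'}$ plus the network average of these copies.
> 4. Set $x_{t+1}=x_t-\epsilon\,m_t/\|m_t\|$, with $0/0=0$.
>
> Output $x_t$ for a uniformly random $t$ among the $T/2$ indices with the smallest $\|m_t\|$.

**Novelty.** Step 1 is the inner-level estimator of Chen et al. (2021) and Gao (2024). The new element is the treatment of the scales in Step 3. Short differences are clipped and controlled by smoothness alone. Long differences are left unbiased and controlled by interpolating between smoothness and the moment bound. When $q=1$, nothing is clipped.

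## 4 Complexity Analysis

Fix $K\ge1$, $C\ge1$, $p\in[2,\infty]$ and $q\in[1,2)$, and let $p',q'$ be the conjugate exponents. Matrices carry the operator norm, and $\|X\|_r=(\mathbb E\|X\|^r)^{1/r}$. Samples are continuously differentiable, and their values and Jacobians are unbiased. The next assumptions hold for all devices, levels and points.

**Assumption 2.** $\|\nabla f_n^{(k)}(y_1;\xi)-\nabla f_n^{(k)}(y_2;\xi)\|_q\le C\|y_1-y_2\|$.

**Assumption 3.** $\|\nabla f_n^{(k)}(y;\xi)\|_p\le C$.

**Assumption 4.** $\|f_n^{(k)}(y;\xi)-f_n^{(k)}(y)\|_2\le C$, and $F(0)-\inf F\le C$.

Call this class $\mathcal P(p,q)$. Up to constants, the assumptions printed in Gao (2024) define $\mathcal P(2,1)$.

We use simultaneous queries as in Arjevani et al. (2023). In one *call*, a device chooses a level $k$ and finitely many points. A fresh sample is drawn, and the device receives its Jacobians at these points, together with its values if $k<K$. The call costs one *evaluation* per point. This covers Algorithm 1, SPIDER, STORM and both algorithms of Gao (2024).

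Let $\mathcal Q_{p,q}(\epsilon)$ be the least budget of evaluations, summed over devices, with which a randomized algorithm can guarantee $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ on $\mathcal P(p,q)$ in every dimension. Throughout, $\epsilon$ is sufficiently small, and hidden constants depend only on $K,C,p,q$.

**Theorem 1.** *Given Assumptions 1–4, set*

$$\theta=\frac{1-2/p}{1/q-1/p},\qquad h_*=\epsilon^{1-p'/q'},\qquad\Sigma=\sum_{\ell:\,h_\ell\ge h_*}h_\ell^{(\theta-1)/2},$$

$$S_\ell=\epsilon^{-p'}(h_\ell/h_*)^{3/2}\ \text{ if }h_\ell<h_*,\qquad S_\ell=\epsilon^{-2}\,\Sigma\,h_\ell^{(\theta+1)/2}\ \text{ otherwise}.$$

*Then Algorithm 1 achieves $\mathbb E\|\nabla F(\hat x)\|^2=O(\epsilon^2)$ with $O(\epsilon^{-2})$ network averages and $O(N\epsilon^{-3}+R)$ evaluations, where*

$$R=\begin{cases}\epsilon^{-3},&1/p+1/q<1,\\ \epsilon^{-3}\log^2(1/\epsilon),&1/p+1/q=1,\\ \epsilon^{-2-p'/q},&1/p+1/q>1.\end{cases}$$

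The following lower bounds hold for every $N$ and $K$, even with unlimited communication.

**Theorem 2.** $\mathcal Q_{p,q}(\epsilon)=\Omega(\epsilon^{-3}+\epsilon^{-2-p'/q})$.

**Corollary 1.** *For fixed $N$, we have $\mathcal Q_{p,q}(\epsilon)=\Theta(\epsilon^{-\max\{3,\,2+p'/q\}})$ if $1/p+1/q\ne1$. If $1/p+1/q=1$, the same holds up to a factor $\log^2(1/\epsilon)$.*

**Remark 1.** At $(p,q)=(2,1)$ the complexity is $\Theta(\epsilon^{-4})$. Under the printed assumptions of Gao (2024), the rate in that paper's Corollary 1 is therefore optimal, and no algorithm has the rate in its Corollary 2. Its Lemma 13 applies Eq. (2) to a second moment. Our bounds do not contradict the $\epsilon^{-3}$ rate under mean-square smoothness.

Our main result shows that even bounded Jacobians do not restore that rate.

**Theorem 3.** $\mathcal Q_{\infty,1}(\epsilon)=\Omega\big(\epsilon^{-3}\log\log(1/\epsilon)\big)$.

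**Corollary 2.** *For bounded Jacobians and fixed $N$, the rate $O(\epsilon^{-3})$ is attainable if and only if $q>1$.*

Finally, call an algorithm with budget $Q$ *$r$-local* if, on every instance, the expected sum of the diameters of its calls is at most $rQ$.

**Theorem 4.** *Let $\epsilon\le r\le1$. On $\mathcal P(\infty,1)$, every $r$-local algorithm needs $\Omega(\epsilon^{-3}r^{-1/2})$ evaluations. For fixed $N$, an $O(\epsilon)$-local algorithm succeeds with $O(\epsilon^{-7/2})$ evaluations.*

**Remark 2.** SPIDER and STORM evaluate each sample at consecutive iterates. Whenever their steps have mean length $O(\epsilon)$, no choice of batch sizes, momentum or clipping improves on $\epsilon^{-7/2}$.

**Remark 3.** We do not determine the exact logarithmic factor on the line $1/p+1/q=1$. The proofs for bounded Jacobians also use the stated protocol: the points of a call are chosen before its sample is seen, and last-level values are not returned.

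**Discussions.** A bounded sample that occurs with probability $\pi$ carries a mean gradient of at most $O(\pi)$. Hiding each of $\epsilon^{-2}$ steps in a rare sample therefore gives only $\epsilon^{-3}$, so Theorems 3 and 4 need another mechanism.

Our instance has a clock coordinate that must travel a distance of order $1/\epsilon$. Along the clock, the mean gradient contains hidden vectors, or *keys*, of size about $\epsilon$. Each key rises and falls over a dyadic window, and $\Theta(\log(1/\epsilon))$ generations of windows overlap. A chain of *locks* forces the algorithm to learn something about every key.

The keys are masked by a sign that flips at a constant rate. Eq. (2) charges for these flips only once, although they create variance of order $h$ at every distance $h\le1$. A pair of query points, however, is informative mainly about windows whose length is comparable to its separation. The costs of the generations therefore add up.

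A lock of generation $g$ must accept the true gradient without revealing the $g-1$ longer keys that it contains. So it can demand only a correlation of order $g^{-1/2}$ with its own key. Generation $g$ then costs $\epsilon^{-3}/g$, and the harmonic sum gives Theorem 3. The proofs are in the Appendix.

## 5 Conclusion

We determined the optimal exponent of multi-level compositional optimization under smoothness conditions weaker than mean square. The exponent is level-independent, and it equals $3$ exactly when $1/p+1/q\le1$. Under first-moment smoothness, approaching this exponent requires reusing samples over long distances, and the rate $O(\epsilon^{-3})$ itself is unattainable. Closing the gap between $\log\log(1/\epsilon)$ and $\log^2(1/\epsilon)$ remains open.

## A Appendix

### A.1 Terminologies

We write $\lesssim$ for inequality up to a constant, and $F_n^{(k)}=f_n^{(k)}\circ\cdots\circ f_n^{(1)}$. By Assumptions 2 and 3, every $F_n^{(k)}$ is $O(1)$-Lipschitz and $F$ is $O(1)$-smooth.

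Fix smooth functions $\chi,\varphi:\mathbb R\to\mathbb R$ with bounded derivatives. The function $\chi$ is nondecreasing, vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. The function $\varphi$ is odd, equals the identity on $[-2,2]$, and satisfies $0\le\varphi'\le1$ and $|\varphi|\le3$. Put

$$\phi(t)=\chi(t+1)-\chi(t),\qquad\beta(t)=1-\chi(|t|/2).$$

Then $\phi\ge0$ vanishes outside $(-1,1)$, and $\sum_{i\in\mathbb Z}\phi(t-i)=1$. The bump $\beta$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

For $\rho>0$, let $P(y)=\rho\int_0^{\|y\|}\varphi(t/\rho)\,dt$ and $\Pi=\nabla P$. We have $\Pi(y)=y$ if $\|y\|\le2\rho$, and $2\rho\le\|\Pi(y)\|\le3\rho$ otherwise. Moreover, $\|\nabla\Pi\|\le1$ and $\|\nabla^2\Pi\|\lesssim1/\rho$.

### A.2 Proof of Theorem 1

**Lemma 1.** *For $0\le k<K$, we have $\|u^{(k)}_{n,t}-F_n^{(k)}(x_t)\|_2\lesssim\epsilon$ and $\|u^{(k)}_{n,t}-u^{(k)}_{n,t'}\|_2\lesssim\epsilon|t-t'|$.*

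*Proof.* The first bound implies the second, since steps have length at most $\epsilon$. We prove the first by induction on $k$, the case $k=0$ being trivial. Write $y_t=u_{n,t}^{(k-1)}$, $e_t=u^{(k)}_{n,t}-f_n^{(k)}(y_t)$ and $\tilde f=\hat f-f_n^{(k)}$. Then

$$e_t=(1-\epsilon)e_{t-1}+\big[\tilde f(y_t)-\tilde f(y_{t-1})+\epsilon\tilde f(y_{t-1})\big].$$

The bracket is conditionally centered. Assumption 3 makes the sample values Lipschitz in mean square, so the bracket has second moment $\lesssim\epsilon(\|y_t-y_{t-1}\|_2^2+\epsilon^2)\lesssim\epsilon^3$. Since $\|e_0\|_2\lesssim\epsilon$, we get $\|e_t\|_2\lesssim\epsilon$ for all $t$. The Lipschitz continuity of $f_n^{(k)}$ completes the induction. ∎

**Lemma 2.** *For fixed $\mathbf u,\tilde{\mathbf u}$, let $\delta=\sum_k\|u^{(k)}-\tilde u^{(k)}\|$ and $X=\psi_n(\mathbf u;\xi)-\psi_n(\tilde{\mathbf u};\xi)$. Then $\|X\|_q\lesssim\delta$ and $\|X\|_2^2\lesssim\delta^\theta$.*

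*Proof.* Change one factor at a time and use independence across levels. This gives $\|X\|_q\lesssim\delta$. Independence also gives $\|X\|_p\lesssim1$. Since $\frac12=\frac{\theta/2}{q}+\frac{1-\theta/2}{p}$ and $0\le\theta\le2$, Hölder's inequality yields the second bound. ∎

**Lemma 3.** *For every $t$, we have $\|m_t-\nabla F(x_t)\|_2\lesssim\epsilon$.*

*Proof.* Let $\bar\psi_t=\frac1N\sum_n\mathbb E_\xi\psi_n(\mathbf u_{n,t};\xi)$. Lemmas 1 and 2 give $\|\bar\psi_t-\nabla F(x_t)\|_2\lesssim\epsilon$. The error $m_t-\bar\psi_t$ is the sum of one error from Step 2, of size $O(\epsilon)$, and at most one error from Step 3 for each $\ell$. At scale $\ell$, Lemma 1 gives $\|\delta_n\|_2\lesssim h_\ell$.

The unclipped errors are martingale differences. By Lemma 2 and Jensen's inequality, their sum has second moment

$$\lesssim\sum_{h_\ell\ge h_*}h_\ell^\theta/S_\ell\le\epsilon^2.$$

Clipping $X$ at norm $A$ creates a bias of at most $A^{1-q}\mathbb E\|X\|^q$ and leaves a second moment of at most $A^{2-q}\mathbb E\|X\|^q$. With $A=\delta_nS_\ell^{1/q}$, the $L^2$ error of the network average is therefore

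$$\lesssim h_\ell S_\ell^{-1/q'}=\epsilon(h_\ell/h_*)^{1-3/(2q')}\le\epsilon(h_\ell/h_*)^{1/4}.$$

These bounds sum to $O(\epsilon)$ over $h_\ell<h_*$. ∎

*Proof of Theorem 1.* Let $e_t=m_t-\nabla F(x_t)$. Smoothness gives

$$F(x_{t+1})\le F(x_t)-\epsilon\|m_t\|+\epsilon\|e_t\|+O(\epsilon^2).$$

Hence $\frac1T\sum_t\|m_t\|\le O(\epsilon)+\frac1T\sum_t\|e_t\|$. Each of the $T/2$ smallest norms is at most twice this mean. By Lemma 3,

$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\epsilon^2+\frac1T\sum_t\mathbb E\|e_t\|^2\lesssim\epsilon^2.$$

Steps 1 and 2 and the rounding of batch sizes cost $O(N\epsilon^{-3})$. Scale $\ell$ occurs $O(1/(\epsilon h_\ell))$ times, so the remaining cost is

$$\lesssim\epsilon^{-1}\sum_\ell S_\ell/h_\ell\lesssim\epsilon^{-1-p'}/h_*+\epsilon^{-3}\Sigma^2=\epsilon^{-2-p'/q}+\epsilon^{-3}\Sigma^2.$$

The three cases of the theorem correspond to $\theta>1$, $\theta=1$ and $\theta<1$. In them, $\Sigma^2$ is $O(1)$, $O(\log^2(1/\epsilon))$ and $O(h_*^{\theta-1})$, respectively. In the first two cases $p'\le q$. In the last, $h_*^\theta=\epsilon^{2-p'}$ gives $\epsilon^{-3}h_*^{\theta-1}=\epsilon^{-2-p'/q}$. ∎

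### A.3 Proof of Theorem 2

We first build the objective used in all the lower bounds. Every device holds the same functions, and the inner levels are noiseless identity maps. Only calls to level $K$ are therefore informative. Fix an algorithm with budget $Q$ that achieves accuracy $\epsilon$ on the class in question.

**Keys and locks.** Let $B\asymp1/\epsilon$ be a power of $4$, specified below. Let $J\le B^2$ be an integer and $\nu=(\log_2B)^4$. Some indices $j\in\{1,\dots,J\}$ are *locked*. Each locked index has a generation $g_j\ge1$ and an independent key $a_j$, uniform on $\{\pm\nu^{-1/2}\}^\nu$. Its lock is

$$\Lambda_j(y)=\chi(2\langle a_j,y\rangle)\,\beta\big(\|y\|/(2\sqrt{g_j})\big).$$

For the other indices, $\Lambda_j\equiv1$. Note that $\Lambda_j(y)=1$ if $\langle a_j,y\rangle\ge\frac12$ and $\|y\|\le2\sqrt{g_j}$. On the support of $\Lambda_j$, we have $\langle a_j,y\rangle\ge\frac14$ and $\|y\|\le4\sqrt{g_j}$. So for fixed $y$, Hoeffding's inequality gives

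$$\Pr(y\in\operatorname{supp}\Lambda_j)\le e^{-\nu/(512g_j)}.\tag{3}$$

**The chain.** For $z\in\mathbb R^J$, set $z_i=1$ for $i\le0$ and $z_i=0$ for $i>J$. For a clock $\tau\in\mathbb R$, define

$$\Gamma_j=\chi(2z_j)+\chi(z_{j+1})+\eta\,\chi(z_{j-1})\,\beta(\tau-j)\,\Lambda_j(y),$$

$$U(\tau,y,z)=\int_0^\tau A(t,z)\,dt-\sum_{j=1}^J\big(3+\varphi(z_j)\big)\Gamma_j,\qquad A(t,z)=\sum_{i\in\mathbb Z}\phi(t-i)\big(1-2\chi(z_i)\big).$$

At each $\tau$, only $O(1)$ of the bumps are active. We can therefore fix an absolute constant $\eta\in(0,\frac14]$ such that

$$|\partial_\tau U-A(\tau,z)|\le\tfrac1{16},\qquad\|\nabla_yU\|\le\tfrac1{16}.\tag{4}$$

The $z$-block of $\nabla^2U$ is tridiagonal with bounded entries, and $(\tau,y)$ interacts with $O(1)$ coordinates of $z$. Thus $\|\nabla^2U\|\lesssim1$. Also $\|\nabla_zU\|\le C_0\sqrt J$ for an absolute constant $C_0$. Finally, $U\ge-O(J)$, since $|A|\le1$, $A=-1$ for $t\le0$, and $A=1$ for $t\ge J+1$.

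**The objective.** Let $\rho=(C_0+1)\sqrt J/\eta$. Let $V=[v_1,\dots,v_J]$ be a uniformly random orthonormal frame in $\mathbb R^{d'}$, independent of the keys, with $d'\ge J+1152\rho^2J(Q+1)$. Given a smooth random function $G(\tau,y;\xi)$ that does not depend on $V$, put

$$H(\tau,y,\zeta;\xi)=U\big(\tau,y,V^\top\Pi(\zeta)\big)+\eta P(\zeta)+P(y)-G(\tau,y;\xi),\qquad f^{(K)}(x;\xi)=\frac{c_0}JH\Big(\frac JBx;\xi\Big).$$

We omit $\xi$ to denote the mean, and we describe points in the coordinates $(\tau,y,\zeta)=Jx/B$. We require that, at every point,

$$\|G(\cdot\,;\xi)\|_2\lesssim J,\qquad\|\nabla G(\cdot\,;\xi)\|_p\lesssim B,\qquad\|\nabla^2G(\cdot\,;\xi)\|_q\lesssim B^2/J.\tag{5}$$

The rest of $H$ has gradient $O(\sqrt J)$, Hessian $O(1)$ and initial gap $O(J)$. Integrating the Hessian bound along segments, we see that Eq. (5) places the instance in $\mathcal P(p,q)$ for a small constant $c_0$.

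Let $B$ be the largest power of $4$ with $B\le c_0\eta/(8\epsilon)$. By Markov's inequality, the output satisfies $\|\nabla H\|\le\eta/4$ with probability at least $3/4$.

We also require the following property, with probability at least $7/8$ over the keys.

> **(Key)** If $\|\Pi(y)-\nabla_yG(\tau,y)\|\le\frac18$, then $|\partial_\tau G(\tau,y)|\le\frac12$, and $\Lambda_j(y)=1$ for every $j$ with $\tau\in[j-1,j]$.

**Lemma 4.** *Under (Key), every point with $\|\nabla H\|\le\eta/4$ has $z_J>2$, where $z=V^\top\Pi(\zeta)$.*

*Proof.* If $\|\zeta\|>2\rho$, then $\|\nabla_\zeta H\|\ge2\eta\rho-C_0\sqrt J>1$. Hence $\|\zeta\|\le2\rho$, and $|\partial_{z_j}U+\eta z_j|\le\eta/4$ for every $j$.

Every term of $U$ is nonincreasing in $z_j$, so $z_j\ge-\frac14$. If also $z_j\le2$, then $\varphi'(z_j)=1$ and $\partial_{z_j}U\le-\Gamma_j$. This gives

$$\Gamma_j\le\eta\,(z_j+\tfrac14).\tag{6}$$

Since $\Gamma_j\ge1$ for $z_j\ge\frac12$, each coordinate is either *low* ($z_j<\frac12$) or *high* ($z_j>2$). By Eq. (6) and the term $\chi(z_{j+1})$, a low coordinate cannot be followed by a high one.

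Suppose that some coordinate is low, and let $j$ be the first. Then $A(\tau,z)=-1$ for $\tau\le j-1$, and $A(\tau,z)=1$ for $\tau\ge j$. By Eq. (4), the hypothesis of (Key) holds, so $|A(\tau,z)|\le\frac1{16}+\frac1{16}+\frac12<1$. Thus $\tau\in(j-1,j)$ and $\Lambda_j(y)=1$. It follows that $\Gamma_j\ge\eta$, which contradicts Eq. (6). ∎

For a locked index $j$, let $\mathcal E_j$ be the event that some query has $y\in\operatorname{supp}\Lambda_j$.

**Lemma 5.** *For every locked $j$, we have $\Pr(\mathcal E_j)\ge1/2$.*

*Proof.* On the open set where $y\notin\operatorname{supp}\Lambda_j$ and $|z_i|<\frac14$ for all $i\ge j$, the function $U$ does not depend on $z_j,\dots,z_J$.

Run the algorithm with the same randomness, but with $v_j,\dots,v_J$ replaced by $0$ in the oracle. Given $v_1,\dots,v_{j-1}$, this auxiliary run is independent of $v_j,\dots,v_J$. Each of its at most $Q+1$ points, including the output, therefore satisfies $\mathbb E\langle v_i,\Pi(\zeta)\rangle^2\le9\rho^2/(d'-J)$ for $i\ge j$. By the choice of $d'$, all these inner products are smaller than $\frac14$ in absolute value with probability at least $7/8$.

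On this event, the two runs agree until $\mathcal E_j$ occurs. If it never occurs, the output has $|z_J|<\frac14$. Lemma 4 now gives $\Pr(\mathcal E_j)\ge\frac34-\frac18-\frac18$. ∎

**A bounded oracle.** Let $J=B^2$, and fix powers of two $B\ge s_1>\dots>s_M\ge\sqrt B$. The *windows* of generation $g$ are the dyadic intervals of length $s_g$ contained in $\bigcup_{0\le i<B/4}[4iB,(4i+2)B]$. Each generation has total length $J/2$. The midpoints of all windows are distinct, and they are the locked indices. For a locked $j$ and an integer $i$, put

$$w_j(i)=\beta\big(8(i-j)/s_{g_j}\big),\qquad\alpha_i=\sum_jw_j(i)\,a_j\in\mathbb R^\nu.$$

A sample consists of a uniform coordinate $I\in\{1,\dots,\nu\}$, a process $(Z_i)_{i\in\mathbb Z}$ with values in $[-1,1]$, and an independent uniform sign $\varsigma$. We require that, conditionally on $I$,

$$\mathbb EZ_i=\mu_i:=\nu\,\alpha_{i,I}/B,\qquad\|Z_{i+1}-Z_i\|_q\lesssim1/B.\tag{7}$$

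With $Z(t)=\sum_i\phi(t-i)Z_i$, define

$$G(\tau,y;\xi)=\varsigma B\int_{t-2B}^tZ(u)\,du,\qquad\text{where }t=\tau+\varsigma y_I.\tag{8}$$

**Lemma 6.** *Under Eq. (7), the function in Eq. (8) satisfies Eq. (5) with $p=\infty$. It satisfies (Key) with probability at least $7/8$.*

*Proof.* We have $|G(\cdot\,;\xi)|\le2B^2$ and

$$\nabla G(\tau,y;\xi)=B\big(Z(t)-Z(t-2B)\big)\,(\varsigma,\mathbf e_I),\tag{9}$$

where $\mathbf e_I$ is the $I$-th unit vector. On $[i,i+1]$ we have $|Z'|\lesssim|Z_{i+1}-Z_i|$. This proves Eq. (5).

Let $b(t)=\sum_i\phi(t-i)(\alpha_i-\alpha_{i-2B})$. Each coordinate $b_c$ is bounded by $2M/\sqrt\nu$ and is $O((B\nu)^{-1/2})$-Lipschitz. Taking expectations in Eq. (9) gives

$$\partial_{y_c}G=\frac{b_c(\tau+y_c)+b_c(\tau-y_c)}2,\qquad\partial_\tau G=\sum_c\frac{b_c(\tau+y_c)-b_c(\tau-y_c)}2.$$

Hence $\|\nabla_yG\|\le2M$, and the hypothesis of (Key) forces $\Pi(y)=y$ and $\|y\|\le3M$. Both $|\partial_\tau G|$ and $\|\nabla_yG-b(\tau)\|$ are then $O(M/\sqrt B)=o(1)$. In particular, $\|y-b(\tau)\|\le\frac14$.

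By Hoeffding's inequality, all distinct keys satisfy $|\langle a_j,a_{j'}\rangle|\le1/(4M)$, except with probability $2J^2e^{-\nu/(32M^2)}=o(1)$. Assume this, and let $\tau\in[j-1,j]$ for a locked $j$.

The weights of later generations vanish at $j-1$ and $j$, because $j$ is an endpoint of their windows. The shifted terms vanish because $\tau-2B$ lies in a gap between windows. So $b(\tau)$ equals $a_j$ plus $g_j-1$ other keys with coefficients in $[0,1]$. This gives $\langle a_j,b(\tau)\rangle\ge\frac34$ and $\|b(\tau)\|^2\le\frac54g_j$. Thus $\langle a_j,y\rangle\ge\frac12$ and $\|y\|\le2\sqrt{g_j}$, so $\Lambda_j(y)=1$. ∎

For a call, let $\mathcal I$ consist of $\lfloor t\rfloor$, $\lfloor t\rfloor+1$ and their shifts by $-2B$, as $t=\tau+\varsigma y_I$ ranges over the points of the call. Its size is at most four times the cost. By Eq. (9), the answer depends on the sample only through the *data* $(I,\varsigma,(Z_i)_{i\in\mathcal I})$.

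Given the keys and the query points, let $\mathrm{KL}_j$ be the relative entropy of the law of these data with respect to their law when $a_j$ is replaced by $0$. The latter law is well defined for both processes used below.

**Lemma 7.** *For the bounded oracle with $Q\le B^4$, every locked $j$ satisfies $\mathbb E\sum_{\rm calls}\mathrm{KL}_j\gtrsim\nu/g_j$.*

*Proof.* Let $\Pr_0$ describe a run in which $\Lambda_j$ is replaced by $0$, and $a_j$ is replaced by $0$ in the sample distribution. Its queries are independent of $a_j$. So Eq. (3) gives $\Pr_0(\mathcal E_j)\le Qe^{-\nu/(512g_j)}$, where $\mathcal E_j$ still refers to the original lock.

Stop both runs just before answering the first call that causes $\mathcal E_j$. Until then, their answers are the same functions of the data. Record the keys, $V$, the algorithm's randomness and the stopped sequence of data. By the chain rule, the relative entropy of the true record with respect to the modified one is at most $\mathbb E\sum_{\rm calls}\mathrm{KL}_j$, with the expectation taken in the true run. The record determines $\mathcal E_j$, so data processing and Lemma 5 give

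$$\mathbb E\sum_{\rm calls}\mathrm{KL}_j\ge\Pr(\mathcal E_j)\log\frac1{\Pr_0(\mathcal E_j)}-\log2\ge\frac12\Big(\frac\nu{512g_j}-\log Q\Big)-\log2.$$

The claim follows because $\nu/g_j\ge(\log_2B)^3$. ∎

All the claimed lower bounds are $O(B^4)$, so we assume $Q\le B^4$ from now on.

*Proof of Theorem 2.* **The term $\epsilon^{-3}$.** Use the bounded oracle with $M=1$ and $s_1=B$. Let $Z_i=\sum_jw_j(i)\xi_j$, where, given $I$, the $\xi_j$ are independent signs with means $\nu a_{j,I}/B$. Then Eq. (7) holds for every $q$.

Each $Z_i$ involves at most one sign, and each sign has relative entropy at most $\nu/B^2$ with respect to a fair one. Sum Lemma 7 over the $B/2$ locks. This gives $4Q\nu/B^2\gtrsim B\nu$, so $Q\gtrsim B^3$.

**The term $\epsilon^{-2-p'/q}$.** Let $s$ be a large absolute constant divisible by $8$, and let $J$ be the largest multiple of $s$ not exceeding $B^{2-p'/q'}$. Tile $[0,J]$ by windows of length $s$, and lock their midpoints with generation $1$. Let $\xi$ be Bernoulli with parameter $\pi=B^{-p'}$, and put

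$$G(\tau,y;\xi)=\frac\xi\pi\sum_j\beta\big(8(\tau-j)/s\big)\,\varphi(\langle a_j,y\rangle).$$

The $L^2$, $L^p$ and $L^q$ norms of $\xi/\pi$ are $B^{p'/2}$, $B$ and $B^{p'/q'}$. Since $p'\le2\le q'$, Eq. (5) holds.

For large $s$, we have $|\partial_\tau G|\le\frac12$. Also $\|\nabla_yG\|\le1$, so the hypothesis of (Key) gives $\|y\|\le\frac98$. For $\tau\in[j-1,j]$ with $j$ locked, we then have $\nabla_yG=a_j$ and $\|y-a_j\|\le\frac18$. This proves (Key).

Let $n_j$ count the query points whose clock lies in the interior of window $j$. Consider the run in which $\Lambda_j$ and the $j$-th summand of $G$ are set to $0$. It is independent of $a_j$. It agrees with the true run until $\mathcal E_j$ occurs or such a point receives $\xi=1$. Lemma 5 and Eq. (3) therefore give

$$\tfrac12\le\pi\,\mathbb En_j+Qe^{-\nu/512}\le\pi\,\mathbb En_j+\tfrac14.$$

Summing over $j$, we obtain $Q\ge J/(4s\pi)\gtrsim B^{2+p'/q}$. ∎

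### A.4 Proof of Theorem 3

We use the bounded oracle with $q=1$. Put $\omega=1-1/B$. Given $I$, let $(Z_i)$ be the Markov chain on $\{\pm1\}$ with means $\mu_i$ and transitions

$$\mathbb E[Z_{i+1}\mid Z_i]=\omega Z_i+\mu_{i+1}-\omega\mu_i.\tag{10}$$

**Lemma 8.** *This chain is well defined and satisfies Eq. (7) with $q=1$. If $\mathcal I=\{i_1<\dots<i_n\}$, then, conditionally on $(I,\varsigma)$,*

$$\mathrm{KL}_j\lesssim\frac\nu{B^2}\Bigg[\sum_{l=1}^nw_j(i_l)^2+\sum_{l=1}^{n-1}\frac{\big(w_j(i_{l+1})-w_j(i_l)\big)^2}{\min\{1,(i_{l+1}-i_l)/B\}}\Bigg].\tag{11}$$

*Proof.* We have $|\mu_i|\le M\sqrt\nu/B$ and $|\mu_{i+1}-\mu_i|\lesssim\sqrt\nu\,B^{-3/2}$. For large $B$, this gives $|\mu_i|\le\frac12$ and $|\mu_{i+1}-\omega\mu_i|\le\frac1{2B}$. The same bounds hold if one key is replaced by $0$.

Thus Eq. (10) defines valid transitions that are consistent with the means. A flip has probability at most $1/B$, which proves Eq. (7).

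Iterating Eq. (10) gives

$$\mathbb E[Z_{i+h}\mid Z_i]=\omega^hZ_i+\mu_{i+h}-\omega^h\mu_i,\qquad|\mu_{i+h}-\omega^h\mu_i|\le\tfrac12(1-\omega^h).$$

So both outcomes of an $h$-step transition have probability at least $(1-\omega^h)/4$. Replacing $a_j$ by $0$ changes the conditional mean by $\frac{\sqrt\nu}B|w_j(i+h)-\omega^hw_j(i)|$. Bounding relative entropy by the $\chi^2$ divergence, the transition contributes at most

$$\frac{2\nu}{B^2}\cdot\frac{(w_j(i+h)-\omega^hw_j(i))^2}{1-\omega^h}\le\frac{4\nu}{B^2}\bigg[\frac{(w_j(i+h)-w_j(i))^2}{1-\omega^h}+w_j(i)^2\bigg].$$

Similarly, $Z_{i_1}$ contributes at most $2\nu B^{-2}w_j(i_1)^2$. The chain rule and the inequality $1-\omega^h\ge\frac12\min\{1,h/B\}$ give Eq. (11). ∎

*Proof of Theorem 3.* Take $s_g=2^{1-g}B$ for $g=1,\dots,M$, where $M=1+\frac12\log_2B$. At any integer, at most one weight in each generation is nonzero. Therefore

$$\sum_js_{g_j}w_j(i)^2\le2B,$$

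$$\sum_js_{g_j}\big(w_j(i+h)-w_j(i)\big)^2\lesssim\sum_{g=1}^Ms_g\min\Big\{1,\frac{h^2}{s_g^2}\Big\}\lesssim\min\{h,B\}.$$

The last sum is geometric on both sides of $s_g=h$, so no factor $M$ appears.

By Eq. (11), every call has $\sum_js_{g_j}\mathrm{KL}_j\lesssim\nu/B$ per unit of cost. Multiplying Lemma 7 by $s_{g_j}$ and summing over all locks gives

$$\frac{Q\nu}B\gtrsim\sum_j\frac{\nu\,s_{g_j}}{g_j}=\frac{\nu B^2}2\sum_{g=1}^M\frac1g.$$

Hence $Q\gtrsim B^3\log M\asymp\epsilon^{-3}\log\log(1/\epsilon)$. ∎

### A.5 Proof of Theorem 4

*Lower bound.* Use the chain in Eq. (10) with a single generation. Its window length is a power of two $s\in[\sqrt B,B]$ with $s\asymp B\sqrt r$.

Consider a call of diameter $D$ in the original variable $x$. The set $\mathcal I$ is the union of a set of diameter at most $\Delta=\sqrt2BD+2$ and its translate by $-2B$. The gaps of $\mathcal I$ of length at most $B$ have total length at most $3\Delta$. Indeed, if $\Delta<B$, the two sets are more than $B$ apart. If $\Delta\ge B$, all of $\mathcal I$ has diameter at most $3\Delta$.

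Sum the bracket in Eq. (11) over $j$. Each index and each gap longer than $B$ contributes $O(1)$. A gap of length $h\le B$ contributes $O(Bh/s^2)$. Locality now gives

$$\mathbb E\sum_{\rm calls}\sum_j\mathrm{KL}_j\lesssim\frac{\nu Q}{B^2}\Big(1+\frac{B(Br+1)}{s^2}\Big)\lesssim\frac{\nu Q}{B^2}.$$

There are $B^2/(2s)$ locks, so Lemma 7 yields $Q\gtrsim B^4/s\asymp\epsilon^{-3}r^{-1/2}$.

*Upper bound.* In Algorithm 1, use Step 2 only at $t=0$. For $t\ge1$, set

$$m_t=(1-\sqrt\epsilon)(m_{t-1}-\hat\psi_{t-1})+\hat\psi_t.$$

Here $\hat\psi_{t-1}$ and $\hat\psi_t$ are the network averages of $\psi_n$ at $\mathbf u_{n,t-1}$ and $\mathbf u_{n,t}$, computed from the same $\lceil\epsilon^{-3/2}/N\rceil$ fresh samples per device.

Apply Lemma 2 with $\theta=1$ and the decomposition in the proof of Lemma 1. They give

$$\|m_t-\bar\psi_t\|_2^2\le(1-\sqrt\epsilon)\|m_{t-1}-\bar\psi_{t-1}\|_2^2+O(\epsilon^{5/2}).$$

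Thus the conclusion of Lemma 3 holds, and the accuracy guarantee follows as in Theorem 1. By Lemma 1, every call has expected diameter $O(\epsilon)$. The total cost is $O(\epsilon^{-7/2}+N\epsilon^{-3})$. ∎
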